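# Adaptive reconstruction of inclusions with a fixed Gaussian level set prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level set prior is obtained by thresholding a Gaussian random field, and many fields produce the same image. We ask whether this redundancy has a statistical effect, and show that it makes the prior adaptive. Consider one fixed Matérn field, with no hyperprior, no rescaling and no smoothing of the threshold. For Lipschitz stable inverse problems, the posterior attains the minimax rate, without logarithmic loss, simultaneously for all interface regularities $1\le\beta<\beta_*$. We determine the limit $\beta_*$, which is larger for two phases than for three or more. For smooth interfaces we find the exact contraction rate, which depends on how the phases are ordered. The main tool is a local entropy bound for Gaussian level sets that holds around every measurable medium. The results apply to quantitative photoacoustic tomography.

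## 1 Introduction

A piecewise constant coefficient is often modelled as $\gamma=\Phi(\theta)$, where $\theta$ is a Gaussian random field and $\Phi$ assigns a material value according to the interval that contains $\theta(x)$ [2, 3]. The number and topology of the inclusions then need not be specified in advance.

Afkham, Knudsen, Rasmussen and Tarvainen [1] studied this prior in the small noise limit. They point out that recovering $\gamma$ does not require $\Phi$ to be injective. They also show that $\Phi$ is not uniformly continuous, because $\theta$ may be nearly flat at a threshold [1, Example 1]. They therefore smooth $\Phi$ and shrink the field, both at rates depending on the noise level $n^{-1/2}$. Suppose the reproducing kernel Hilbert space (RKHS) is $H^\delta$, the true level set function belongs to it, and the forward and inverse estimates are Lipschitz. Their $L^2$ rate in dimension $d$ is then $n^{-\delta/(2\delta+3d)}$.

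These two observations suggest a question. *The slope with which $\theta$ crosses a threshold is invisible in the image. Can the posterior make use of this freedom?*

The following heuristic indicates that it can. On a cube of side $h$, the field differs from a polynomial by about $h^\alpha$, where $\alpha=\delta-d/2$. At slope $\lambda$, this displaces the interface by $h^\alpha/\lambda$. Taking $\lambda=h^{\alpha-\beta}$ imitates a prior for interfaces of regularity $\beta$. The slope thus acts as a hidden hyperparameter, and the flat fields of [1, Example 1] are the ones needed for rough inclusions.

The benchmark is the classical minimax rate for $C^\beta$ interfaces [4], which in $L^2$ reads
$$r_n(\beta):=n^{-\beta/(2\beta+2d-2)}.$$
For directly observed star-shaped sets, hierarchical priors attain it adaptively up to logarithms [5, 6]. A recent neural estimator attains it up to logarithms for planar sets with corners, given $\beta$ [7]. For nonlinear inverse problems with smooth coefficients, adaptation up to logarithms has been obtained by empirical and hierarchical Bayes methods [8]. In regression, a fixed Gaussian prior is typically optimal for only one regularity [9], and adaptation without hyperparameters has been obtained through heavy tails [10].

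This paper makes three contributions.

- For the unsmoothed level set prior, prior mass alone gives a contraction rate at every measurable medium (Theorem 3.1).
- One fixed prior attains $r_n(\beta)$ for all $1\le\beta<\beta_*$ (Theorem 4.1). Here $\beta_*=\delta-\frac12$ for two phases, and $\beta_*=\alpha+\frac{d-1}{2\delta-1}$ for three or more. Planar two-phase media may also have corners.
- For smooth interfaces we prove matching upper and lower bounds (Theorem 4.2). They show that $\beta_*$ is sharp. They also show that the rate drops to $n^{-1/6}$ or $n^{-1/(4\delta)}$ when non-consecutive phases touch.

The two-phase limit $\alpha+(d-1)/2$ parallels the saturation of Gaussian priors with an explicitly estimated scale [11]. Scaling up a thresholded function to gain margin against Gaussian perturbations is also familiar from PAC-Bayesian bounds [12].

Section 2 describes the model and collects tools. Section 3 reduces contraction to prior mass, and Section 4 computes that mass. Section 5 treats photoacoustic tomography, and Section 6 concludes.

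We write $|A|$ for Lebesgue measure, $\#A$ for cardinality and $\|\cdot\|_2$ for the $L^2(D)$ norm. Positive constants $C,c$ may change from line to line. They depend on the fixed model and prior, and in Section 4 also on the regularity parameters of the truth.

## 2 The Bayesian level set approach

Let $d\ge2$, $\mathcal X=[0,1)^d$, and let $D\subset\mathcal X$ be a domain. Fix $\mathcal N\ge2$ distinct values $\kappa_1,\dots,\kappa_{\mathcal N}$ and thresholds $-\infty=c_0<c_1<\dots<c_{\mathcal N}=\infty$. Put $I_i=[c_{i-1},c_i)$. Let $\mathcal M\subset L^2(D)$ consist of all measurable functions with values in $\{\kappa_i\}$. The level set map is the Borel map
$$\Phi:C(\overline{\mathcal X})\to\mathcal M,\qquad \Phi(\theta)=\sum_i\kappa_i\mathbf 1_{\{\theta\in I_i\}}\big|_D .$$
We write the truth as $\gamma_0(x)=\kappa_{\iota(x)}$ and set $\mathcal E(\theta)=\{x\in D:\Phi(\theta)(x)\ne\gamma_0(x)\}$. Since the $\kappa_i$ are distinct,
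$$\|\gamma-\gamma'\|_2^2\asymp|\{\gamma\ne\gamma'\}|\qquad\text{on }\mathcal M.\tag{2.1}$$

Let $\mathcal G$ map $\mathcal M$ continuously into a separable Hilbert space $(\mathcal Y,\|\cdot\|)$. We observe
$$Y=\mathcal G(\gamma)+n^{-1/2}\xi,$$
where $\xi$ is white noise. Let $\mathbb E_0$ denote expectation under $\gamma_0$, and put $\Delta_\gamma=\mathcal G(\gamma)-\mathcal G(\gamma_0)$. Under $\gamma_0$, the posterior for a prior $\Pi$ is
$$\Pi(B|Y)=\frac1Z\int_B\exp\Big(\sqrt n\langle\xi,\Delta_\gamma\rangle-\frac n2\|\Delta_\gamma\|^2\Big)\Pi(d\gamma).$$

### 2.1 Bounds on the posterior

We use the standard testing argument [13] in the following form.

**Lemma 2.1.** *Suppose $\Pi(\|\Delta_\gamma\|\le R)\ge e^{-nR^2}$. There is an event $\Omega_n$ of probability at least $1-e^{-nR^2/2}$ under $\gamma_0$ such that, for Borel sets $B$:*

*(i) $\mathbb E_0[\mathbf 1_{\Omega_n}\Pi(B|Y)]\le e^{3nR^2}\Pi(B)$;*

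*(ii) if $\|\Delta_{\gamma_1}\|\ge s$ and $\|\Delta_\gamma-\Delta_{\gamma_1}\|\le s/4$ on $B$, then $\mathbb E_0[\mathbf 1_{\Omega_n}\Pi(B|Y)]\le2e^{3nR^2-ns^2/32}$.*

*Proof.* Let $\bar\Delta$ be the prior mean of $\Delta_\gamma$ given $\|\Delta_\gamma\|\le R$. The event $\Omega_n=\{\langle\xi,\bar\Delta\rangle\ge-\sqrt nR^2\}$ has the required probability, and on it Jensen's inequality gives $Z\ge e^{-3nR^2}$. Fubini's theorem yields (i).

For (ii), reject $\gamma_0$ when $\langle Y-\mathcal G(\gamma_0),\Delta_{\gamma_1}\rangle>\|\Delta_{\gamma_1}\|^2/2$. This test errs with probability at most $e^{-ns^2/32}$, both under $\gamma_0$ and under every $\gamma\in B$. Bound the posterior by one on rejection, and apply Fubini's theorem on acceptance. ∎

### 2.2 Gaussian measures and Sobolev spaces

Let $\Pi_\theta$ be a centred Gaussian measure on $C(\overline{\mathcal X})$ with RKHS $\mathcal H$ and RKHS unit ball $\mathcal H_1$. For closed convex symmetric sets $B,B'$ we have the following; see [14, Chapter 2] for the first three facts and [15] for the last.

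- **(G1)** Anderson's inequality: $\Pi_\theta(f+B)\le\Pi_\theta(B)$. Moreover, decreasing the covariance does not decrease the probability of $B$.
- **(G2)** For $f\in\mathcal H$, $\Pi_\theta(f+B)\ge e^{-\|f\|_{\mathcal H}^2/2}\,\Pi_\theta(B)$.
- **(G3)** Borell's inequality: if $\Pi_\theta(B)\ge e^{-u}$ with $u\geq1$, then $\Pi_\theta(B+\sqrt{8u}\,\mathcal H_1)\ge1-e^{-u}$.
- **(G4)** The correlation inequality: $\Pi_\theta(B\cap B')\ge\Pi_\theta(B)\Pi_\theta(B')$.

We also need two facts about Sobolev spaces on a fixed cube. Put $k_\delta=\lfloor\delta\rfloor+1$.

- **(S1)** The Bramble–Hilbert lemma [16]: if $P$ is the $L^2$ projection onto polynomials of degree less than $\delta$, then $\|f-Pf\|_{H^\delta}\le C|f|_{H^\delta}$. Here $|\cdot|_{H^\delta}$ is the top-order seminorm.
- **(S2)** If $\|g_\nu\|_{L^2}+2^{-\nu k_\delta}\|g_\nu\|_{H^{k_\delta}}\le2^{-\nu\delta}t_\nu$ for $\nu\ge0$, then $\|\sum g_\nu\|_{H^\delta}^2\le C\sum t_\nu^2$. This is the J-method description of $H^\delta=(L^2,H^{k_\delta})_{\delta/k_\delta,2}$ [17].

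## 3 Posterior consistency from prior mass

**Condition 1 (the prior).** $\Pi=\Phi\Pi_\theta$, where the RKHS of $\Pi_\theta$ is $H^\delta(\mathcal X)$ with an equivalent norm, and $\alpha:=\delta-d/2>d$.

This condition is assumed from now on. It holds for Matérn fields of smoothness $\alpha>d$. For $d=2,3$ these include the Matérn fields admitted in [1, Theorem 4.6], which need $\alpha>2+d/2$. The prior does not depend on $n$.

**Condition 2 (the forward map).** For some $C_{\mathcal G}\ge1$ and all $\gamma,\gamma'\in\mathcal M$,
$$C_{\mathcal G}^{-1}\|\gamma-\gamma'\|_2\le\|\mathcal G(\gamma)-\mathcal G(\gamma')\|\le C_{\mathcal G}\|\gamma-\gamma'\|_2 .$$

Set $\sigma=8d/(\alpha-d)$.

**Theorem 3.1.** *The following hold for every $\gamma_0\in\mathcal M$ and $n^{-1/2}\le r\le1$, with constants $M,C$ independent of $\gamma_0$, $n$ and $r$.*

*(i) Assume Condition 2. If $\Pi(\|\gamma-\gamma_0\|_2\le r)\ge e^{-nr^2}$, then*
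$$\mathbb E_0\Pi(\|\gamma-\gamma_0\|_2>Mr\,|\,Y)\le Ce^{-nr^2/2},\qquad \mathbb E_0\|E[\gamma|Y]-\gamma_0\|_2^2\le M^2r^2+Ce^{-nr^2/2}.$$

*(ii) Assume only that $\mathcal G$ is Hölder continuous on $\mathcal M$ with exponent $\eta$. If $\Pi(\|\Delta_\gamma\|\le r)\ge e^{-nr^2}$, then*
$$\mathbb E_0\Pi\big(\|\Delta_\gamma\|>Mr^{2\eta/(2\eta+\sigma)}\,\big|\,Y\big)\le Ce^{-nr^2/2}.$$

The theorem rests on the next proposition, proved in Section 3.3. Its entropy bound depends neither on the centre $\gamma_0$ nor on the radius $t$.

**Proposition 3.2.** *For every $\gamma_0\in\mathcal M$, $t>0$, $0<\varepsilon\le1$ and integer $K\ge1$, there is a finite set $\mathcal F\subset\mathcal M$ such that*
$$\#\mathcal F\le \exp(C\varepsilon^{-\sigma}K),\qquad \Pi\big(\|\gamma-\gamma_0\|_2\le t,\ \operatorname{dist}_{L^2}(\gamma,\mathcal F)>\varepsilon t\big)\le2e^{-K}.$$

*Proof of Theorem 3.1.* (i) Lemma 2.1 applies with $R=C_{\mathcal G}r$. For $t=2^kMr$, $k\ge1$, consider the shell $B_t=\{t/2<\|\gamma-\gamma_0\|_2\le t\}$, and put $s=t/(4C_{\mathcal G})$. Apply the proposition with $\varepsilon=1/(16C_{\mathcal G}^2)$ and $K=\lfloor cnt^2\rfloor$. Here $c$ is so small that $\#\mathcal F\le e^{ns^2/64}$, and $M$ is so large that $K\ge1$.

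Each ball of radius $\varepsilon t$ about a point of $\mathcal F$ that meets $B_t$ satisfies the hypothesis of Lemma 2.1(ii). Using Lemma 2.1(i) for the rest of $B_t$, we obtain
$$\mathbb E_0[\mathbf 1_{\Omega_n}\Pi(B_t|Y)]\le2e^{3nR^2}\big(e^{-K}+e^{-ns^2/64}\big).$$
For large $M$ the sum over $k$ is at most $Ce^{-nr^2}$. The bound for the mean follows from Jensen's inequality and the boundedness of $\mathcal M$.

(ii) Put $R=r$ and $2s=Mr^{2\eta/(2\eta+\sigma)}$. We may assume $s\le\operatorname{diam}\mathcal G(\mathcal M)$. Take $t=\operatorname{diam}\mathcal M$, $K=\lceil4nr^2\rceil$ and $\varepsilon=cs^{1/\eta}$, with $c$ so small that the images of the balls under $\mathcal G$ have radius at most $s/4$. For large $M$, both $4nr^2$ and the entropy bound $Cs^{-\sigma/\eta}nr^2$ are at most $ns^2/64$. The last display then holds with $\{\|\Delta_\gamma\|>2s\}$ in place of $B_t$. ∎

### 3.1 Small balls on dyadic partitions

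Dyadic cubes $Q\subset\mathcal X$ are half-open and have side length $\ell_Q$. For a finite partition $\mathcal P$ of $\mathcal X$ into dyadic cubes, define
$$\|f\|_{\mathcal P}=\max_{Q\in\mathcal P}\ \ell_Q^{-\alpha}\sup_Q|f|.$$
The cost of a small ball in this norm is bounded by the number of cubes, whatever their sizes. The proof combines coding along a tree, as in [18], with the covering argument of [19].

**Lemma 3.3.** *There is $C_*\ge1$ such that the following hold for all $\mathcal P$, $0<\tau\le1$ and $u\ge C_*\tau^{-d/\alpha}\#\mathcal P$.*

*(i) For $f\in\mathcal H$, $\Pi_\theta(\|\theta-f\|_{\mathcal P}\le\tau)\ge\exp(-u-\|f\|_{\mathcal H}^2/2)$.*

*(ii) Some union of at most $e^{5u}$ balls of $\|\cdot\|_{\mathcal P}$-radius $3\tau$ has probability at least $1-e^{-u}$.*

*Proof.* Let $P_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $\delta$, and let $A_Q:\mathcal X\to Q$ be the homothety. By (S1) and scaling, the operators
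$$T_Qf=\ell_Q^{-\alpha}(f-P_Qf)\circ A_Q$$
are bounded on $\mathcal H$, uniformly in $Q$. The covariance of $T_Q\theta$ is therefore at most a fixed multiple of that of $\theta$. By (G1), there is $C_1$ such that each event $\{\sup_Q|\theta-P_Q\theta|\le C_1\ell_Q^\alpha\}$ has probability at least $1/2$, as does $\{\|\theta\|_\infty\le C_1\}$.

Intersect the last event with the former ones, over all cubes of $\mathcal P$ and their ancestors. There are at most $2\#\mathcal P$ such cubes. By (G4), the intersection $B$ has probability at least $2^{-2\#\mathcal P-1}$.

For $\theta\in B$, choose polynomials $p_Q$ with $\sup_Q|P_Q\theta-p_Q|\le\ell_Q^\alpha$, starting from the root. If $Q'$ is the parent of $Q$, then $\sup_Q|P_Q\theta-p_{Q'}|\le C\ell_Q^\alpha$. Given $p_{Q'}$, we can thus take $p_Q$ from a fixed list of bounded length. The same is true at the root.

It follows that $B$ is covered by $C^{\#\mathcal P}$ balls of $\|\cdot\|_{\mathcal P}$-radius $2C_1+2$. By (G1),
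$$\Pi_\theta(\|\theta\|_{\mathcal P}\le2C_1+2)\ge e^{-C\#\mathcal P}.$$
Apply this after subdividing every cube $k$ times, where $k$ is minimal with $2^{-k\alpha}(2C_1+2)\le\tau$. This proves (i) for $f=0$, and (G2) gives the general case.

By (G3), $\theta$ is within distance $\tau$ of $\sqrt{8u}\,\mathcal H_1$ with probability at least $1-e^{-u}$. Take a maximal subset of $\sqrt{8u}\,\mathcal H_1$ with mutual distances exceeding $2\tau$. The $\tau$-balls about its points are disjoint, and each has probability at least $e^{-5u}$ by (i). This proves (ii). ∎

Part (i) also shows that $\Pi$ has full support in $\mathcal M$. Indeed, choose $m_i$ in the interior of $I_i$, approximate $m_{\iota(x)}$ in $L^1$ by a smooth $f$, and take $\mathcal P=\{\mathcal X\}$. Theorem 3.1 therefore gives consistency at every $\gamma_0\in\mathcal M$, in the respective distances.

### 3.2 Anti-concentration across scales

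**Lemma 3.4.** *Let $b\ge2$ be a power of two. Let $S$ be a finite family of dyadic cubes whose side ratios are integer powers of $b$, and in which distinct cubes of equal size have disjoint closures. For $Q\in S$, let $q_Q:C(\overline{\mathcal X})\to\mathbb R$ satisfy*
$$|q_Q(f)-q_Q(g)|\le\sup_Q|f-g|,\qquad q_Q(f+t)=q_Q(f)+t\quad(t\in\mathbb R).$$
*Then, with $C$ independent of $b$, $S$ and the $q_Q$,*
$$\Pi_\theta\big(|q_Q(\theta)|\le(\ell_Q/b)^\alpha\text{ for all }Q\in S\big)\le(Cb^{-\alpha})^{\#S}.$$

*Proof.* Let $0\le\phi_Q\le1$ be rescaled copies of one smooth bump, equal to one on $Q$ and supported in the open concentric cube $2Q$. Put $e_Q=\ell_Q^\alpha\phi_Q$. By (S2), there is a fixed $a>0$ with $\|a\sum x_Qe_Q\|_{\mathcal H}^2\le\sum x_Q^2$ for all coefficients $x_Q$.

Let $\zeta_Q$ be independent standard normal variables. The covariance of $a\sum\zeta_Qe_Q$ is dominated by that of the component of $\theta$ in $\operatorname{span}\{e_Q\}\subset\mathcal H$. We can therefore realize
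$$\theta=\theta'+a\sum_{Q\in S}\zeta_Qe_Q$$
with $\theta'$ independent of $\zeta$. Condition on $\theta'$, and set
$$p_Q(\zeta)=\frac1{a\ell_Q^\alpha}\,q_Q\Big(\theta'+a\sum_{\ell_{Q'}\ge\ell_Q}\zeta_{Q'}e_{Q'}\Big),\qquad R_Q=\sum_{\ell_{Q'}<\ell_Q,\ 2Q'\cap Q\ne\emptyset}\Big(\frac{b\ell_{Q'}}{\ell_Q}\Big)^\alpha|\zeta_{Q'}| .$$
On $Q$, the function $e_Q$ is constant and the other bumps of that size vanish. Hence $p_Q-\zeta_Q$ depends only on coordinates belonging to larger cubes. The triangular map $\zeta\mapsto p(\zeta)$ thus preserves Lebesgue measure.

The terms omitted in $p_Q$ are bounded on $Q$ by $a(\ell_Q/b)^\alpha R_Q$. On the event of the lemma we therefore have $b^\alpha|p_Q|\le1/a+R_Q$. Each $2Q'$ meets at most $2^d$ cubes of each larger size, so $\sum R_Q\le2^{d+1}\sum|\zeta_Q|$. On this event, the density of $\zeta$ is consequently at most
$$C^{\#S}\exp\Big(-2^{d+1}\sum|\zeta_Q|\Big)\le(Ce^{1/a})^{\#S}\exp\Big(-b^\alpha\sum|p_Q(\zeta)|\Big).$$
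Integration in the variables $p_Q$ finishes the proof. ∎

### 3.3 Local metric entropy

The proof of Proposition 3.2 refines a cube whenever a small change of $\theta$ could appreciably change the misclassified volume in it. Refinement forces a quantile of $\theta$ to lie near a threshold. A Peierls-type union bound then shows that few cubes are refined.

We use a standard count. In a directed graph of out-degree at most $\Lambda$, at most $(e\Lambda)^K$ trees with $K$ vertices grow from a given root.

*Proof of Proposition 3.2.* By (2.1), there is $V\asymp t^2$ such that $\|\Phi(\theta)-\gamma_0\|_2\le t$ implies $|\mathcal E(\theta)|\le V$. Put $\tau=c\varepsilon^2\le1/2$. Let $b$ be a power of two, chosen in Step 2. We work with the cubes of sides $1,b^{-1},b^{-2},\dots$, each of which has $b^d$ children. Set
$$t_Q=(\ell_Q/b)^\alpha,\qquad v=\frac{\tau V}{b^dK},\qquad\mathcal V=\{v(1+\tau)^k:k=0,1,\dots\}.$$

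**Step 1: the stopping rule.** For $z=(i,\pm)$ with $1\le i<\mathcal N$, let $D_{(i,+)}=D\cap\{\iota>i\}$ and $D_{(i,-)}=D\cap\{\iota\le i\}$. Define
$$F_{Q,z}(s)=|\{x\in Q\cap D_z:\pm(\theta(x)-c_i)<s\}|.$$
Then $F_{Q,z}(0)=|\mathcal E_z\cap Q|$ for a set $\mathcal E_z\subset\mathcal E(\theta)$ that does not depend on $Q$.

Call $Q$ *unresolved* if $(F_{Q,z}(-t_Q),F_{Q,z}(t_Q)]$ meets $\mathcal V$ for some $z$. For a resolved cube and every $z$, we have $F_{Q,z}(t_Q)\le\max\{v,(1+\tau)F_{Q,z}(-t_Q)\}$. Summing the increments over $z$ gives
$$\big|\{x\in Q\cap D:\min_i|\theta(x)-c_i|<t_Q\}\big|\le2\mathcal N\big(v+\tau|\mathcal E(\theta)\cap Q|\big).\tag{3.1}$$
Let $T(\theta)$ be the possibly infinite tree of cubes that are unresolved together with all their ancestors.

**Step 2: the tree is small.** We claim that
$$\Pi_\theta\big(|\mathcal E(\theta)|\le V,\ \#T(\theta)\ge3^dK\big)\le e^{-K}.\tag{3.2}$$
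On this event, choose in each generation of $T$ a maximal family with disjoint closures. It contains at least a fraction $3^{-d}$ of that generation. Let $S$ consist of the first $K$ chosen cubes, in order of decreasing size. Every member of $S$ except the root is a child of a cube that touches or equals a member of $S$ of the preceding generation. There are thus at most $(e(3b)^d)^K$ possibilities for $S$.

For $Q\in S$, choose $z_Q$ and $y_Q\in\mathcal V$ with
$$F_{Q,z_Q}(-t_Q)<y_Q\le F_{Q,z_Q}(t_Q).\tag{3.3}$$
By monotonicity, we may take for $y_Q$ either the last point of $\mathcal V$ not exceeding $F_{Q,z_Q}(0)$ or the first point exceeding it.

To count these labels, put $N_{Q,z}=\lfloor K|\mathcal E_z\cap Q|/V\rfloor$. Subtract from $N_{Q,z}$ the corresponding numbers of the maximal members of $S$ strictly inside $Q$. For fixed $z$, the resulting $K$ differences are nonnegative integers with sum at most $K$, and they determine all $N_{Q,z}$. This leaves at most $\binom{2K}K\le4^K$ possibilities for each $z$.

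Given $N_{Q,z_Q}$, the number $F_{Q,z_Q}(0)$ lies in a known interval of length $V/K=vb^d/\tau$. So $y_Q$ has at most $C\tau^{-1}\log(b/\tau)$ possible values. Altogether, there are at most $(Cb^d\tau^{-1}\log(b/\tau))^K$ labelled families $(S,z_Q,y_Q)$.

Fix one of them. We may assume $y_Q\le|Q\cap D_{z_Q}|$, since otherwise (3.3) is impossible. With the sign taken from $z_Q$, the quantile
$$q_Q(\theta)=\pm\inf\{s:F_{Q,z_Q}(s)\ge y_Q\}$$
satisfies the hypotheses of Lemma 3.4, and (3.3) implies $|q_Q(\theta)|\le t_Q$. The probability in (3.2) is therefore at most
$$\big(Cb^{d-\alpha}\tau^{-1}\log(b/\tau)\big)^K.$$
Since $\alpha>d$, this is at most $e^{-K}$ when $b\asymp\tau^{-2/(\alpha-d)}$ with a sufficiently large constant.

**Step 3: the covering.** Suppose $\#T(\theta)<3^dK$. Let $\mathcal P(\theta)$ consist of the children of members of $T$ that are not themselves in $T$. If $T$ is empty, put $\mathcal P(\theta)=\{\mathcal X\}$. This is a partition into at most $(3b)^dK$ resolved cubes, and at most $(eb^d)^{3^dK}$ such partitions can occur.

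For each of them, apply Lemma 3.3(ii) with tolerance $b^{-\alpha}/7$ and $u=Cb^{2d}K$. For large $C$, the exceptional probabilities add up to at most $e^{-K}$.

Consider one of the balls obtained for a partition $\mathcal P$. If it contains a field $\theta^*$ with $\mathcal P(\theta^*)=\mathcal P$ and $|\mathcal E(\theta^*)|\le V$, choose one such field and put $\Phi(\theta^*)$ into $\mathcal F$. Every $\theta$ in that ball satisfies $|\theta-\theta^*|<t_Q$ on each $Q\in\mathcal P$. The two images can thus differ only where $\theta^*$ is at distance less than $t_Q$ from a threshold. By (3.1),
$$|\{\Phi(\theta)\ne\Phi(\theta^*)\}|\le2\mathcal N\big((3b)^dKv+\tau V\big)\le C\tau V .$$
If the constant in $\tau=c\varepsilon^2$ is small, this gives $\|\Phi(\theta)-\Phi(\theta^*)\|_2\le\varepsilon t$. Finally, $\#\mathcal F\le\exp(Cb^{2d}K)\le\exp(C\varepsilon^{-\sigma}K)$. ∎

## 4 Contraction rates for inclusions

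For $\beta,L\ge1$, let $\mathcal R_\beta(L)$ be the following class of media. The phase function $\iota$ extends to $\mathbb R^d$ and is locally constant away from at most $L$ closed *interfaces* $\Gamma_k$, which have mutual distances at least $3/L$. With $\rho_k=\operatorname{dist}(\cdot,\Gamma_k)$, we require:

1. $|\{x\in\mathcal X:\rho_k(x)\le t\}|\le Lt$ for all $t>0$.
2. There is $\psi_k$ with $\|\psi_k\|_{C^\beta(\mathbb R^d)}\le L$ that vanishes on $\Gamma_k$ and satisfies $|\psi_k|\ge\rho_k/L$ on $U_k=\{\rho_k<1/L\}$.
3. There are phases $i_k<j_k$ such that, on $U_k$, $\iota=i_k$ where $\psi_k<0$ and $\iota=j_k$ where $\psi_k>0$.

For integer $\beta$, $C^\beta$ means $C^{\beta-1,1}$. The definition covers media with finitely many disjoint compact $C^\beta$ interfaces of any topology. Let $\mathcal A_\beta(L)$ be the subclass in which only consecutive phases touch, that is, $j_k=i_k+1$ for all $k$. For two phases the classes coincide.

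For $i<j$, put
$$\beta_{ij}=\alpha\,\mathbf 1_{\{j=i+1\}}+\frac{d-1}{p_{ij}},\qquad p_{ij}=\begin{cases}2,&(i,j)=(1,\mathcal N),\\2\delta-1,&\text{otherwise},\end{cases}$$
and let $\beta_*=\beta_{12}$. There are four cases.

| Phases at the interface | $\beta_{ij}$ | $r_n(\beta_{ij})$ |
|---|---|---|
| $\mathcal N=2$ | $\delta-\frac12$ | $r_n(\beta_*)$ |
| consecutive, $\mathcal N\ge3$ | $\alpha+\frac{d-1}{2\delta-1}$ | $r_n(\beta_*)$ |
| first and last, $\mathcal N\ge3$ | $\frac{d-1}2$ | $n^{-1/6}$ |
| any other pair | $\frac{d-1}{2\delta-1}$ | $n^{-1/(4\delta)}$ |

**Theorem 4.1 (adaptation).** *Assume Conditions 1 and 2. For every $1\le\beta<\beta_*$ and $L\ge1$ there is $M$ such that, uniformly over $\gamma_0\in\mathcal A_\beta(L)$,*
$$\mathbb E_0\Pi\big(\|\gamma-\gamma_0\|_2>Mr_n(\beta)\,\big|\,Y\big)\to0,\qquad\mathbb E_0\|E[\gamma|Y]-\gamma_0\|_2^2\le Mr_n(\beta)^2 .$$
*For large $L$, every estimator has maximal mean squared error at least $c\,r_n(\beta)^2$ over $\mathcal A_\beta(L)$.*

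**Theorem 4.2 (exact rates).** *Assume Conditions 1 and 2. Let $\gamma_0\in\mathcal A_\beta(L)$ with $\beta>\beta_*$, or let $\gamma_0\in\mathcal R_\beta(L)$ with $\beta>\delta-\frac12$. Suppose there is at least one interface, and that each is a $C^1$ hypersurface meeting $D$. Put $\bar\beta=\min_k\beta_{i_kj_k}$. Then, for some $M$,*
$$\mathbb E_0\Pi\big(M^{-1}r_n(\bar\beta)\le\|\gamma-\gamma_0\|_2\le Mr_n(\bar\beta)\,\big|\,Y\big)\to1 .$$

*Proof of Theorems 4.1 and 4.2.* In Theorem 4.1 put $\bar\beta=\beta$. Let $h_n=n^{-1/(\bar\beta+d-1)}$, so that $r_n(\bar\beta)^2=h_n^{\bar\beta}$ and $nh_n^{\bar\beta}=h_n^{1-d}$. Lemmas 4.4 and 4.5 below verify the hypothesis of Theorem 3.1(i) with $r=Cr_n(\bar\beta)$. This proves all the upper bounds. The minimax bound is recalled in Appendix A.

For the lower bound in Theorem 4.2 we compare prior masses, following [9]. Put $R=C_{\mathcal G}r$. Apply Lemma 4.6 to an interface attaining $\bar\beta$, with $h$ a sufficiently small multiple of $h_n$. For large $M$ it gives
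$$\Pi\big(\|\gamma-\gamma_0\|_2<r_n(\bar\beta)/M\big)\le2e^{-4nR^2}.$$
Lemma 2.1(i) completes the proof. ∎

The following extension is proved in Appendix B.

**Corollary 4.3 (corners).** *Assume Conditions 1 and 2, with $d=\mathcal N=2$ and $1<\beta<\delta-\frac12$. Suppose the boundary of $\{\gamma_0=\kappa_2\}$ consists of finitely many embedded compact $C^\beta$ arcs, meeting only at endpoints and at nonzero angles. Then both upper bounds of Theorem 4.1 hold at $\gamma_0$.*

### 4.1 Lower bounds on the prior mass

**Lemma 4.4.** *Let $\rho:\mathcal X\to[0,1]$ be $C$-Lipschitz with $|\{\rho\le t\}|\le Ct$ for $t>0$. Let $0<h<1$, and suppose $f$ satisfies*
$$\|f\|_{H^\delta}^2\le Ch^{1-d},\qquad\operatorname{dist}\big(f(x),\mathbb R\setminus I_{\iota(x)}\big)\ge c\,(h+\rho(x))^\alpha\quad\text{if }\rho(x)\ge Ch^{\bar\beta}.\tag{4.1}$$
*Then $\Pi(\|\gamma-\gamma_0\|_2^2\le C'h^{\bar\beta})\ge\exp(-C'h^{1-d})$.*

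*Proof.* Subdivide dyadic cubes as long as $\ell_Q>h+\inf_Q\rho$. The subdivided cubes of side $\ell$ lie in $\{\rho\le C\ell\}$, so there are at most $C\ell^{1-d}$ of them. As $d\ge2$, the final partition satisfies $\#\mathcal P\le Ch^{1-d}$. If $\|\theta-f\|_{\mathcal P}\le c/2$, then $\mathcal E(\theta)\subset\{\rho\le Ch^{\bar\beta}\}$. Now apply Lemma 3.3(i). ∎

**Lemma 4.5.** *In the setting of either theorem, let $\rho=\min(1,\min_k\rho_k)$. There is $h_0>0$ such that for every $h\le h_0$ some $f$ satisfies (4.1) on $\mathcal X$. The constants are uniform over the class.*

*Proof.* Fix $m_i$ in the interior of $I_i$, and put $m(x)=m_{\iota(x)}$. We take $f=m$ where $\rho\ge1/(2L)$, and construct $f$ separately in each $U_k$. The index $k$ is dropped.

**Preparation.** Let $\psi^\nu$ be the mollification of $\psi$ at scale $2^{-\nu}$ by a smooth compactly supported kernel with sufficiently many vanishing moments. Then $|\psi-\psi^\nu|\le C_02^{-\nu\beta}$, and
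$$|\nabla^l(\psi^\nu-\psi^{\nu-1})|\le C2^{\nu(l-\beta)}\quad(0\le l\le k_\delta),\qquad|\nabla^l\psi^\nu|\le C2^{\nu(l-1)}\quad(1\le l\le k_\delta).$$
Put $A=\max(1,4LC_0)$, and fix $\nu_0$ with $2A2^{-\nu_0}\le1/(2L)$. For $\nu\ge\nu_0$, choose smooth cutoffs $0\le\chi_\nu\le1$ on $U$ with $|\nabla^l\chi_\nu|\le C2^{\nu l}$. We take them equal to one where $\rho\le A2^{-\nu}$ and to zero where $\rho\ge2A2^{-\nu}$.

If $g_\nu$ is supported in $\{\rho\le4A2^{-\nu}\}$ and $|\nabla^lg_\nu|\le a_\nu2^{\nu l}$ for $l\le k_\delta$, then (S2) gives
$$\Big\|\sum g_\nu\Big\|_{H^\delta}^2\le C\sum a_\nu^2\,2^{\nu(2\delta-1)}.\tag{4.2}$$

Choose $J$ with $2^{-J}\asymp h$. For $\nu_0\le\nu_1<J$, define
$$\Psi=\chi_{\nu_1}\psi^{\nu_1}+\sum_{\nu_1<\nu\le J}\chi_\nu(\psi^\nu-\psi^{\nu-1})=\sum_{\nu_1\le\nu<J}(\chi_\nu-\chi_{\nu+1})\psi^\nu+\chi_J\psi^J .$$
The weights in the second expression are nonnegative and sum to $\chi_{\nu_1}$. Where $\chi_\nu\ne\chi_{\nu+1}$ we have $\rho\ge A2^{-\nu-1}$, and hence $|\psi-\psi^\nu|\le\rho/(2L)$ because $\beta\ge1$. The same bound holds for $\psi^J$ where $\rho\ge Ch^\beta$. Thus
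$$|\Psi|\le C2^{-\nu_1}\ \text{ everywhere},\qquad\operatorname{sgn}(\psi)\,\Psi\ge\frac{\chi_{\nu_1}\rho}{2L}\ \text{ where }\rho\ge Ch^\beta.\tag{4.3}$$
The first expression and (4.2) give
$$\|\Psi\|_{H^\delta}^2\le C2^{\nu_1(2\delta-3)}+C\sum_{0\le\nu\le J}2^{\nu(2\delta-1-2\beta)}.\tag{4.4}$$

**Case 1: $j=i+1$.** Let $\beta'=\min(\beta,\beta_*)\ge\bar\beta$ and $\lambda=h^{\alpha-\beta'}$. If $\mathcal N=2$, take $\nu_1=\nu_0$. Otherwise, take the least $\nu_1\ge\nu_0$ with $2^{\nu_1}\ge\lambda$. Since $\lambda\le h^{-(d-1)/p_{ij}}$, in both cases $\nu_1<J$ for small $h$, and
$$2^{\nu_1(2\delta-1)}+\lambda^22^{\nu_1(2\delta-3)}\le Ch^{1-d}.\tag{4.5}$$
With a small fixed $\tau>0$, define
$$f=c_i+(m-c_i)\,\omega+\tau\lambda\Psi,\qquad\omega=1-\chi_{\nu_1}+\sum_{\nu_1<\nu\le J}2^{-\nu\alpha}(\chi_{\nu-1}-\chi_\nu).$$
Here $0\le\omega\le1$. Also $\omega$ vanishes near the interface, so $f$ is smooth.

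To bound the norm, write $1-\chi_{\nu_1}=1-\chi_{\nu_0}+\sum_{\nu_0<\nu\le\nu_1}(\chi_{\nu-1}-\chi_\nu)$. Since $2\delta-1-2\alpha=d-1$, (4.2) bounds the contribution of the first two terms of $f$ to the squared norm by
$$C2^{\nu_1(2\delta-1)}+C\sum_{0\le\nu\le J}2^{\nu(d-1)}\le Ch^{1-d}.$$
If $\beta'<\delta-\frac12$, the sum in (4.4) is at most $Ch^{2\beta'-2\delta+1}=C\lambda^{-2}h^{1-d}$. Otherwise $\beta>\beta'=\delta-\frac12$, so the sum is bounded and $\lambda^2=h^{1-d}$. Together with (4.5), this gives $\|\lambda\Psi\|_{H^\delta}^2\le Ch^{1-d}$.

Now suppose $\rho\ge Ch^{\beta'}$. Both $(m-c_i)\omega$ and $\Psi$ vanish or have the sign of $\psi$. There are two possibilities.

- Where $\chi_J=0$, we have $\rho\ge ch$ and $\omega\ge(\rho/4A)^\alpha$.
- Where $\chi_J\ne0$, we have $\rho\le Ch$ and $\chi_{\nu_1}=1$. Then (4.3) gives $\lambda|\Psi|\ge ch^\alpha$.

In either case $\operatorname{sgn}(\psi)(f-c_i)\ge c(h+\rho)^\alpha$. For $\mathcal N=2$ this proves (4.1). For $\mathcal N\ge3$ we also have $\lambda|\Psi|\le C$. A small $\tau$ therefore keeps $f$ a fixed distance from the other endpoint of $I_\iota$.

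**Case 2: $(i,j)=(1,\mathcal N)$ and $\mathcal N\ge3$.** Take $\nu_1=\nu_0$, $\lambda=h^{-(d-1)/2}$ and $f=m(1-\chi_{\nu_0})+\lambda\Psi$. As $\beta>\delta-\frac12$, the norm bound follows from (4.4). Where $\rho\ge C/\lambda=Ch^{\beta_{ij}}$, (4.3) gives
$$\operatorname{sgn}(\psi)(f-m)\ge\chi_{\nu_0}\big(\lambda\rho/(2L)-|m|\big)\ge0.$$
Both intervals are unbounded, so (4.1) follows.

**Case 3: all other pairs.** Take $2^{-\nu_1}\asymp h^{\beta_{ij}}$ and $f=m(1-\chi_{\nu_1})$. The squared norm is at most $C2^{\nu_1(2\delta-1)}\le Ch^{1-d}$, and $f=m$ where $\rho\ge Ch^{\beta_{ij}}$. ∎

### 4.2 Upper bounds on the prior mass

**Lemma 4.6.** *Suppose that near some point of $D$ the phases $i<j$ lie on the two sides of a $C^1$ hypersurface. Then there is $\tau>0$ such that, for all small $h$,*
$$\Pi_\theta\big(|\mathcal E(\theta)|\le\tau h^{\beta_{ij}}\big)\le2\exp(-h^{1-d}).$$

*Proof.* Put $N=h^{1-d}$, $V=\tau h^{\beta_{ij}}$ and $\lambda=N^{1/p_{ij}}$. Then $\lambda V=\tau h^\alpha$ if $j=i+1$, and $\lambda V=\tau$ otherwise. Constants below do not depend on $\tau$.

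After permuting and reflecting coordinates, part of the hypersurface is the graph of a function $g$ over a cube $G\subset\mathbb R^{d-1}$. For small $h$ and $x'\in G$, the segment $\{(x',g(x')+s):|s|\le1/\lambda\}$ lies in $D$. It carries phase $i$ for $s<0$ and phase $j$ for $s>0$.

**Step 1: the slope is at most $C\lambda$.** The embedding $H^\delta\subset H^s$ is Hilbert–Schmidt for $s<\alpha$, and $\alpha>1+d/2$. Hence $\theta$ is almost surely Lipschitz. By (G3), outside an event of probability $e^{-N}$ we can write
$$\theta=f+\tilde f,\qquad\|f\|_{H^\delta(\mathbb R^d)}^2\le CN,\qquad\|\tilde f\|_\infty+\operatorname{Lip}(\tilde f)\le C,$$
where $f$ has been extended to $\mathbb R^d$.

Suppose also that $|\mathcal E(\theta)|\le V$. By Plancherel's theorem, Fubini's theorem and Markov's inequality, there is $G'\subset G$ with $|G'|\ge|G|/2$ and the following property. For $x'\in G'$ we have $\|f(x',\cdot)\|_{H^\delta(\mathbb R)}^2\le C_1N$, and the segment over $x'$ meets $\mathcal E(\theta)$ in length at most $C_1V$. We take $\tau\le1/(2C_1)$.

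We claim that $\theta$ is $C\lambda$-Lipschitz on these segments. For $p_{ij}=2$ this is the Sobolev embedding.

For $p_{ij}=2\delta-1$, set $F(s)=f(x',g(x')+s/\lambda)$ on $[-1,1]$. Then $|F|_{H^\delta}^2\le C\lambda^{1-2\delta}N=C$. By (S1), $\|F-P\|_{C^1}\le C$ for a polynomial $P$ of degree less than $\delta$. One of $I_i,I_j$ is bounded, so $|P|\le C$ on a set of length at least $1-C_1\lambda V\ge1/2$. By the Remez inequality, the coefficients of $P$ are then bounded. Hence $|F'|\le C$, which proves the claim.

**Step 2: consequences for the field.** For $x'\in G'$, the field takes a value in $I_i$ and a value in $I_j$ on the part $|s|\le2C_1V$ of the segment. If $j>i+1$, this gives $c_{j-1}-c_i\le C\lambda V=C\tau$. That is impossible for small $\tau$, and the lemma follows in this case. If $j=i+1$, we obtain
$$|\theta(x',g(x'))-c_i|\le C\tau h^\alpha\tag{4.6}$$
on at least half of $G$.

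**Step 3: the probability of (4.6).** Let $\ell\asymp h$ be dyadic. Divide $G$ into $N'\asymp N$ congruent cubes of side between $3\ell$ and $6\ell$. Fix a point in one of them, together with its translates in the others. The corresponding points of the graph lie in dyadic cubes of side $\ell$ with disjoint closures.

Given $b$, choose $\tau$ with $C\tau h^\alpha\le(\ell/b)^\alpha$. Apply Lemma 3.4 to the point evaluations of $\theta-c_i$. For large $b$, the probability that (4.6) holds at a quarter or more of the $N'$ points is at most $2^{N'}(Cb^{-\alpha})^{N'/4}$.

If (4.6) holds on half of $G$, then it holds at a quarter or more of the points for at least a third of all choices of the initial point. By Fubini's theorem, this event has probability at most $3\cdot2^{N'}(Cb^{-\alpha})^{N'/4}$. For a large fixed $b$, this is at most $e^{-N}$. ∎

## 5 Application to quantitative photoacoustic tomography

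Let $D$ be smooth and $d=2,3$. In the diffusion model, the absorption $\gamma$ is recovered from $\mathcal G(\gamma)=\gamma u\in L^2(D)$, where
$$-\nabla\cdot\mu\nabla u+\gamma u=0\ \text{ in }D,\qquad u=g\ \text{ on }\partial D .$$
Assume that $\kappa_i>0$, that $g\in H^{3/2}(\partial D)$, and that the known functions $\mu$ and $g$ lie between positive constants. Then $\mathcal G$ satisfies Condition 2 by [1, Lemmas 5.1 and 5.2], and all the results above apply.

**Truths generated by the RKHS.** As in [1], let $\gamma_0=\Phi(\theta_0)$ with $\theta_0\in H^\delta$, and suppose $\theta_0$ has no critical point in $\overline{\mathcal X}$ at a threshold. Take $\rho=\min(1,\min_i|\theta_0-c_i|)$ in Lemma 4.4.

The choice $f=\theta_0$ satisfies (4.1) with $\bar\beta=\alpha$. For two phases, $f=c_1+h^{-(d-1)/2}(\theta_0-c_1)$ satisfies it with $\bar\beta=\delta-\frac12$. Since $\delta/\alpha<3/2$, both $r_n(\alpha)$ and $r_n(\delta-\frac12)$ are polynomially faster than the rate $n^{-\delta/(2\delta+3d)}$ of [1]. For $d=2$, $\delta=5$ and two phases, the exponent rises from $5/16$ to $9/22$.

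**Ordering the phases.** The phantom of [1] has a background of absorption $0.1$ and two smooth, separated inclusions of absorption $0.3$ and $0.5$. Consider any prior satisfying Condition 1. With the ordering $(0.3,0.1,0.5)$ used in [1], Theorem 4.2 gives the exact rate
$$r_n\Big(\delta-1+\frac1{2\delta-1}\Big),$$
whose exponent tends to $1/2$ as $\delta\to\infty$. With the increasing ordering $(0.1,0.3,0.5)$ the posterior is still consistent, but its exact rate is $n^{-1/6}$ for every $\delta$.

## 6 Conclusions

The non-injectivity of the level set map supplies a tuning parameter. Fields that are flat along the interface fit rough inclusions, and steep fields fit smooth ones. A fixed Gaussian prior is therefore minimax over the range $1\le\beta<\beta_*$, which can be made as long as desired by choosing a smoother field. The range ends where the prior can no longer afford the required slope. This happens earlier when a bounded interval $I_i$ forces the field to bend.

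The sharp rates assume known phase values and a Lipschitz stable problem. For other Hölder continuous forward maps, Theorem 3.1(ii) gives a rate for $\mathcal G(\gamma)$ that we do not claim is optimal. The lower bounds of Theorem 4.2 concern the posterior distribution, not its mean. We do not know whether the condition $\alpha>d$ can be removed.

## Appendix A. The minimax lower bound

The argument is the classical one, cf. [4]. Take a ball compactly contained in $D$, with phase 2 inside and phase 1 outside, and a smooth defining function $\psi_0$. Choose $m\asymp h^{1-d}$ points $x_k$ on its boundary with mutual distances at least $3h$. Let $\phi\ge0$ be a smooth bump supported in the unit ball with $\phi(0)=1$. For small fixed $\tau$, the functions
$$\psi_0+\tau h^\beta\sum_k\omega_k\,\phi\big((\cdot-x_k)/h\big),\qquad\omega\in\{0,1\}^m,$$
define media in $\mathcal A_\beta(L)$ when $L$ is large.

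Changing $\omega_k$ changes the medium on a set of measure comparable to $h^{\beta+d-1}$, and these sets are disjoint. For $h=n^{-1/(\beta+d-1)}$, Condition 2 bounds the Kullback–Leibler divergence between neighbouring hypotheses by a constant. Assouad's lemma [20, Theorem 2.12] then gives maximal risk at least $cmh^{\beta+d-1}\asymp r_n(\beta)^2$. ∎

## Appendix B. Proof of Corollary 4.3

Extend the medium by phase 1, and let $\mathcal Z$ be the set of endpoints of the arcs. Subdivide dyadic squares $S$ as long as $\ell_S>\max\{\tau\operatorname{dist}(S,\mathcal Z),C_1h^\beta\}$, with $\tau$ small and $C_1$ large. Only boundedly many squares of each size arise.

Let $S_k$ be the final squares whose sides satisfy $w_k\le\tau\operatorname{dist}(S_k,\mathcal Z)$. Then $\sum_kw_k^s\le C_s$ for every $s>0$. The remaining squares are bounded in number and have total area at most $Ch^{2\beta}$.

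The angles are nonzero, so for small $\tau$ the tripled square $3S_k$ meets at most one arc, which is a graph there. Let $B_k$ be the homothety of $3S_k$ onto $\mathcal X$. The rescaled phase function agrees on $\mathcal X$ with one satisfying the definition of $\mathcal A_\beta(L)$, for a fixed $L$. Apply Lemma 4.5 to it with $h_k=hw_k^{-1/\beta}$, which is at most $h_0$ for large $C_1$. Call the resulting functions $f_k$ and $\rho^{(k)}$.

Let $\phi\ge0$ be smooth, compactly supported in $(0,1)^2$ and equal to one on $[\frac13,\frac23]^2$. Define
$$f=c_1+\sum_kw_k^\alpha\,\big(\phi\cdot(f_k-c_1)\big)\circ B_k .$$
Since $\alpha=\delta-1$, scaling gives $\|f\|_{H^\delta}\le C+C\sum_kh_k^{-1/2}\le Ch^{-1/2}$.

Subdivide each $S_k$ further as long as $\ell_Q>w_k(h_k+\inf_Q\rho^{(k)}\circ B_k)$. As in Lemma 4.4, the resulting partition $\mathcal P$ of $\mathcal X$ has at most $C+C\sum_kh_k^{-1}\le Ch^{-1}$ squares.

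Discard the remaining squares and the rescaled exceptional sets from (4.1). Their total area is at most $Ch^{2\beta}+C\sum_kw_k^2h_k^\beta\le Ch^\beta$. Elsewhere, every term of $f-c_1$ vanishes or has the sign required by $\gamma_0$. On $Q\subset S_k$, the $k$th term has modulus at least $c\ell_Q^\alpha$. Lemma 3.3(i) now gives $\Pi(\|\gamma-\gamma_0\|_2^2\le Ch^\beta)\ge e^{-C/h}$, and Theorem 3.1(i) applies with $h=n^{-1/(\beta+1)}$. ∎
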